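# A randomized, entrywise stable algorithm for the symmetric eigenvalue problem with arbitrary zero pattern and scaling

Claude

*Autonomous unpublished manuscript*

Let $M$ be a real symmetric matrix of order $N$ whose entries have $w$-bit mantissas and $w$-bit exponents, where $w\ge16$ and $N\le2^w$, and let $\varepsilon=2^{-w}$. We describe a randomized algorithm that selects one symmetric matrix $\tilde M$ with $|\tilde M-M|\le\varepsilon|M|$ entrywise. With probability at least $1-\varepsilon$, it finds the inertia of $\tilde M$ exactly, and it finds every nonzero eigenvalue of $\tilde M$ and every entry of the corresponding eigenvectors with relative error at most $\varepsilon$. Each eigenpair costs $O(N^3w^2)$ operations on integers of $O(w)$ bits. Nothing is assumed about the zero pattern, definiteness, conditioning or eigenvalue gaps. We apply the method to the singular value decomposition, to symmetric linear systems and to equality constrained indefinite least squares.

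*Keywords:* indefinite matrices; inertia; eigenvectors; structured backward error; high relative accuracy.

## 1. Introduction

The equality constrained indefinite least squares (ILSE) problem asks for the minimum of $(A\mathbf x-\mathbf b)^T\Sigma_{pq}(A\mathbf x-\mathbf b)$ subject to $B\mathbf x=\mathbf d$, where $A\in\mathbb R^{(p+q)\times n}$, $B\in\mathbb R^{s\times n}$ and $\Sigma_{pq}=\mathrm{diag}\{I_p,-I_q\}$. A stationary point, its scaled residual $\mathbf s$ and its multiplier $\boldsymbol\ell$ satisfy

$$\begin{bmatrix}0&0&B\\0&\Sigma_{pq}&A\\B^T&A^T&0\end{bmatrix}\begin{bmatrix}\boldsymbol\ell\\ \mathbf s\\ \mathbf x\end{bmatrix}=\begin{bmatrix}\mathbf d\\ \mathbf b\\0\end{bmatrix}\tag{1.1}$$

(Bojanczyk *et al.*, 2003). Mastronardi & Van Dooren (2014) bring this matrix to antitriangular form by an orthogonal congruence. Their backward error is symmetric, vanishes on the zero blocks and is small relative to each remaining block. This is possible because the pattern of (1.1) permits a block diagonal transformation. For a general symmetric matrix, orthogonal reductions such as that of Mastronardi & Van Dooren (2013) only guarantee a backward error that is small in norm. Such an error can destroy the inertia and the small eigenvalues even when the entries determine them accurately.

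We show that structural stability can be had for every zero pattern, with blocks of size one, and for the reduction to diagonal form. Let $M$ be symmetric of order $N\le2^w$, with mantissas and exponents of $w\ge16$ bits, and put $\varepsilon=2^{-w}$. With probability at least $1-\varepsilon$, the computed pairs $(\hat\lambda_j,\hat{\mathbf v}_j)$ satisfy

$$\tilde M=\sum_{\lambda_j\ne0}\lambda_j\mathbf v_j\mathbf v_j^T,\qquad|\tilde M-M|\le\varepsilon|M|,\qquad|\hat\lambda_j-\lambda_j|\le\varepsilon|\lambda_j|,\qquad|\hat{\mathbf v}_j-\mathbf v_j|\le\varepsilon|\mathbf v_j|.\tag{1.2}$$

Here the $\mathbf v_j$ are orthonormal, the inequalities hold entry by entry, and one matrix $\tilde M$ serves for all $j$. Each pair costs $O(N^3w^2)$ operations on $O(w)$-bit integers (Theorem 6.1).

Guarantees of this kind have been obtained for one class of matrices at a time. For eigenvalues and singular values, the classes include bidiagonal (Demmel & Kahan, 1990), scaled diagonally dominant (Barlow & Demmel, 1990) and positive definite matrices (Demmel & Veselić, 1992). The closest result is that of Demmel & Gragg (1993), whose bisection method has a small entrywise backward error when the graph of the matrix is acyclic. Entrywise results for eigenvectors are known for factored tridiagonal matrices (Dhillon & Parlett, 2004) and arrowhead matrices (Jakovčević Stor *et al.*, 2015). The methods of Demmel *et al.* (1999) and Dopico *et al.* (2009) start from an accurate rank revealing decomposition, which must be obtained by other means. Drmač (2020) surveys the area. We know of no earlier algorithm that attains even the eigenvalue part of (1.2) for all symmetric matrices in time polynomial in $N$ and $w$.

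Raising the precision of a normwise stable method does not give such an algorithm, since the number of bits required grows with the size of the exponents, and hence exponentially in $w$. Demmel (2002) calls this setting the long exponent model, and conjectures that in it the determinant of a general matrix cannot be computed accurately in polynomial time. If the conjecture holds for randomized algorithms, then $\tilde M$ cannot be replaced by $M$ in (1.2).

Several of our ingredients have precedents.

- Scaling by an optimal assignment comes from Olschowka & Neumaier (1996) and Duff & Pralet (2005). Akian *et al.* (2004) relate it to eigenvalues.
- Repeated orthogonalization and magnification is used by Clarkson (1992) and, in a related form, by Rump (2009). Trading dimension against precision is familiar in exact linear algebra (Storjohann, 2005), as is refinement with exact residuals (Wan, 2006). We skip leading digits that are known to cancel, as in the argument reduction of Payne & Hanek (1983).
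- Random perturbations regularize the normwise eigenvalue problem (Banks *et al.*, 2023) and sparse linear systems (Cheung & Cucker, 2015). Our two probabilistic lemmas are a quantitative form of the argument of Schwartz (1980) and a discrete, multiplicative form of spectral averaging (Simon & Wolff, 1986; compare Minami, 1996).
- The eigenvector is read off one column of the resolvent, as in Dhillon & Parlett (2004).

The result is a worst-case complexity theorem. It uses integer arithmetic on mantissas and exponents, its constants are not optimized, and all eigenpairs together cost $O(N^4w^2)$ operations.

Section 2 gives the notation and the scaling. Section 3 treats one shifted matrix and Section 4 states the eigenvalue algorithm. Sections 5 and 6 contain the analysis and the applications, including (1.1). The conclusions follow, and three auxiliary results are proved in the appendix.

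## 2. Background

### 2.1 *Definitions and notation*

Throughout, $w\ge16$, $\varepsilon=2^{-w}$ and $2\le N\le1/\varepsilon$. The input data are *floating point numbers* $m2^e$, with integers $|m|,|e|<2^w$. Higher accuracy is obtained by taking a larger $w$.

A *word* is an integer of $O(w)$ bits. An *operation* is an arithmetic operation on words (including integer division, integer square root, shift and comparison), a memory access, or the drawing of a random word. A *short* number is $m2^e$ with $m$ and $e$ words. A *long* number is a dyadic number stored in fixed point, as a sign and an array of $w$-bit digits. All constants hidden in $O(\cdot)$ are absolute.

We write $\|\cdot\|$ for the 2-norm and $\mathbf{In}(K)=(n_-,n_0,n_+)$ for the inertia of a symmetric matrix $K$. Eigenvalues are numbered in increasing order.

Consider a shifted system

$$(K-\mu I)\mathbf y=\mathbf f,\tag{2.1}$$

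where $K$ is symmetric of order $N$, and $\mu$ and the entries of $K$ and $\mathbf f$ are short. Let $\phi_0(\mu)=\det(K-\mu I)$. Let $\phi_i(\mu)$ be the same determinant with column $i$ replaced by $\mathbf f$, so that $y_i=\phi_i(\mu)/\phi_0(\mu)$.

Expand $\phi_i$ over permutations and multiply out all factors $K_{jj}-\mu$. We call the resulting signed products its *terms*, and denote the largest modulus of a term by $\mathrm{top}_i(\mu)$. We say that $\phi_i$ is *tame at* $\mu$ if

$$|\phi_i(\mu)|\ge\varepsilon^{50N}\,\mathrm{top}_i(\mu).$$

Scaling or permuting rows and columns multiplies both sides by the same factor. Note that $\mathrm{top}_0(\mu)>0$ whenever $\mu\neq0$.

### 2.2 *Scaling the problem*

We remove the influence of the exponents by passing to a matrix $H$ with

$$\|H\|\le1,\qquad|\det H|\ge\varepsilon^{60N}.\tag{2.2}$$

Each entry of $H$ is kept as an unevaluated sum of at most two short numbers.

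**Lemma 2.1** Suppose that $\mathrm{top}_0(\mu)>0$ and that $\phi_0$ is tame at $\mu$. The following scalings by powers of two can be found in $O(N^3)$ operations.

(a) A diagonal $G$ such that $H=G(K-\mu I)G$ satisfies (2.2).

(b) If $\phi_1,\dots,\phi_N$ are also tame at $\mu$, row and column scalings and a column permutation that turn (2.1) into $H\mathbf z=\mathbf c$, where (2.2) holds, $\|\mathbf c\|\le1$, and each $z_i$ is either identified as zero or satisfies $|z_i|\ge\varepsilon^{60N}$.

*Proof.* Put $\nu_{ij}=\lfloor\log_2|K_{ij}|\rfloor$ for $i\ne j$ and $\nu_{ii}=\lfloor\log_2\max(|K_{ii}|,|\mu|)\rfloor$, with $\log_20=-\infty$. Entry $(i,j)$ of $K-\mu I$ has modulus at most $2^{\nu_{ij}+2}$, and one of its summands has modulus at least $2^{\nu_{ij}}$. In $O(N^3)$ operations the Hungarian method (Burkard *et al.*, 2009, Chapter 4) gives a permutation $\pi$ and integers $\alpha_i,\beta_j$ of $O(w)$ bits such that

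$$\nu_{ij}\le\alpha_i+\beta_j,\qquad\text{with equality for }j=\pi(i).$$

(a) Let $\gamma_i=\lceil(\alpha_i+\beta_i)/2\rceil$ and $G=\varepsilon\,\mathrm{diag}\{2^{-\gamma_i}\}$. Symmetry gives $\nu_{ij}\le\gamma_i+\gamma_j$, so $\|H\|\le4N\varepsilon^2\le1$. Since $2\sum\gamma_i\le N+\sum\nu_{i\pi(i)}$, some term of $\det H$ has modulus at least $(\varepsilon^2/2)^N$. Tameness now gives (2.2).

(b) Divide row $i$ of the system by $2^{\alpha_i}$ and column $j$ by $2^{\beta_j}$, and permute the columns so that $\pi$ becomes the identity. The correspondingly transformed exponents satisfy $\nu_{ij}\le0$ and $\nu_{ii}=0$. Let $\kappa_i$ be the floor of $\log_2$ of the modulus of the new $i$th right-hand side. By Dijkstra's algorithm, compute

$$\eta_i=\max\,(\nu_{i_0i_1}+\dots+\nu_{i_{r-1}i_r}+\kappa_{i_r}),$$

the maximum being over all paths $i=i_0,i_1,\dots,i_r$ of distinct indices, with $r\ge0$. Because all $\nu_{ij}\le0$, we have $\eta_i\ge\nu_{ij}+\eta_j$, and clearly $\eta_i\ge\kappa_i$.

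A nonzero term of the $i$th Cramer determinant contains such a path of finite value. Hence $\eta_i=-\infty$ implies $z_i=0$. If this holds for all $i$, set all $\eta_i=0$. Otherwise replace each infinite $\eta_i$ by the least finite one. Both inequalities remain valid, since $\nu_{ij}=-\infty$ whenever $\eta_i$ was infinite and $\eta_j$ finite.

Now multiply row $i$ by $\varepsilon^22^{-\eta_i}$ and column $j$ by $2^{\eta_j}$. All entries of $H$ and $\mathbf c$ have modulus at most $4\varepsilon^2$, so both norms are at most one. The diagonal gives a term of $\det H$ of modulus at least $\varepsilon^{2N}$.

If $\eta_i$ was finite, an optimal path together with the diagonal entries outside it gives a term of the $i$th Cramer determinant with the same lower bound, because the $\eta$'s telescope. By tameness, all these determinants have modulus at least $\varepsilon^{52N}$. Since $|\det H|\le1$, the claim follows. □

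## 3. Inertia and solution of a shifted system

A matrix satisfying (2.2) can still be so ill conditioned that a conventional method needs of the order of $N$ words for every number. However, (2.2) also bounds the sum of the lengths that the individual singular values require. The following construction uses this to work with $O(1)$ words per entry on average.

**Theorem 3.1** Let $H$ satisfy (2.2), each entry being a sum of at most two short numbers. In $O(N^3w)$ operations one can compute a square matrix $T$ of long numbers, with $O(N)$ words in each row, and a positive diagonal matrix $\Delta$ of short numbers, such that all singular values of

$$Q=HT\qquad\text{and}\qquad X=T\Delta^{-1}$$

lie in $[1-\varepsilon^4,1+\varepsilon^4]$.

*Proof.* Put $\omega=\varepsilon^8$ and $\gamma=4\varepsilon^6$. We maintain an $N\times N$ matrix $[F,\ Z]$. The columns of $F$ are final, and their scale factors form $\Delta$. Initially $F$ is empty and $Z=I$. As long as $Z$ has $k_g>0$ columns, round $g=0,1,\dots$ consists of three steps.

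*Step 1. Projection.* Compute $C$ with $\|C-(HF)^THZ\|\le\omega$, and set $Z'=Z-FC$.

*Step 2. Rotation.* With $W=HZ'$, compute a square matrix $Y$ and a diagonal matrix $\Lambda$ such that

$$\|Y^TY-I\|\le\omega,\qquad\|Y^TW^TWY-\Lambda\|\le\omega.\tag{3.1}$$

Order the columns so that $Y=[Y_1,\ Y_2]$ and $\Lambda=\mathrm{diag}\{\Lambda_1,\Lambda_2\}$, where $\Lambda_1$ contains exactly the diagonal entries that are at least $\varepsilon^2$.

*Step 3. Magnification.* Compute a positive diagonal $S$ with $\|S^2\Lambda_1-I\|\le\omega$. Append $Z'Y_1S$ to $F$ and $\varepsilon^{-g}S$ to $\Delta$. Replace $Z$ by $\varepsilon^{-1}Z'Y_2$.

The entries of $C$, $Y$ and $S$ are taken to be multiples of $\varepsilon^{12}$, and $F$ and $Z$ are updated exactly. When $Z$ is empty, we set $T=F$.

*Invariants.* Write $P=HF$ and $X_g=[F\Delta^{-1},\ \varepsilon^gZ]$. We prove by induction that, after $g$ rounds, $g\le120N+1$ and

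$$\|P^TP-I\|\le g\gamma,\qquad\|HZ\|\le2,\qquad\|P^THZ\|\le\gamma,\tag{3.2}$$

$$\|X_g-U_g\|\le10g\gamma\quad\text{for some orthogonal }U_g.\tag{3.3}$$

All this is clear for $g=0$. The bound on $g$ implies $10g\gamma\le\varepsilon^4$, so at termination (3.2) and (3.3) give the stated singular values.

First we bound the number of rounds. Suppose that $g\ge1$ and $k_g>0$. By (3.3), the singular values of $\varepsilon^gZ$ are at least $1/2$. By (3.2) and the minimax principle, $H$ therefore has $k_g$ singular values that are at most $4\varepsilon^g\le\varepsilon^{g/2}$. The same holds for the earlier rounds, $k_1\ge k_2\ge\cdots$, and $\|H\|\le1$. Hence $|\det H|\le\varepsilon^{(k_1+\dots+k_g)/2}$, and so

$$g\le k_1+\dots+k_g\le120N.\tag{3.4}$$

Next we verify (3.2). In Step 1 we have $\|C\|\le2\gamma$ and $\|W\|\le3$. The identity

$$P^TW=(I-P^TP)P^THZ+P^TP(P^THZ-C)$$

gives $\|P^TW\|\le\varepsilon^4\gamma+2\omega\le3\omega$. Let $P_+=WY_1S$ denote the new columns of $P$, and $Z_+$ the new $Z$. From (3.1) and $\|S\|^2\le2\varepsilon^{-2}$ we obtain

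$$\|P_+^TP_+-I\|\le3\omega\varepsilon^{-2},\qquad\|P^TP_+\|\le12\omega\varepsilon^{-1},\qquad\|HZ_+\|^2\le1+\omega\varepsilon^{-2},$$

$$\|P^THZ_+\|\le6\omega\varepsilon^{-1},\qquad\|P_+^THZ_+\|\le2\omega\varepsilon^{-2}.$$

Since $\gamma=4\omega\varepsilon^{-2}$, these inequalities give (3.2) for $g+1$.

Finally,

$$X_{g+1}=\bigl(X_g-[0,\ \varepsilon^gFC]\bigr)\,\mathrm{diag}\{I,Y\}.$$

The scale factors from rounds before $g$ are at most $2\varepsilon^{-g}$. Thus $\|F\|\le4\varepsilon^{-g}$ and $\|\varepsilon^gFC\|\le8\gamma$. The matrix $Y$ is within $\omega$ of its orthogonal polar factor. The distance in (3.3) therefore grows by at most $8\gamma+2\omega\le10\gamma$, which completes the induction.

*Cost.* A column that has taken part in $g$ rounds has entries of $O(g+1)$ words. Indeed, each round adds $O(w)$ fractional bits, and (3.3) bounds the integer parts. By (3.4), one row of $[F,\ Z]$ occupies $O(\sum_gk_g)=O(N)$ words.

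Each updated entry is a linear combination of one row, with coefficients of $O(w)$ bits. If carries are propagated only at the end, it costs $O(N)$ operations.

The entries of $HZ$, $W$ and $P_+$ have modulus at most 4. By Lemma A.1, each is computed with absolute error at most $\varepsilon^{12}$ in $O(N)$ operations, however long its factors are. This determines these matrices to within $\varepsilon^{11}$ in norm, which suffices for Steps 1 and 2. Appendix A.2 obtains (3.1) in $O(k_g^3w)$ further operations.

Round $g$ thus costs $O(N^2k_g+k_g^3w)$, and the total is $O(N^3w)$ by (3.4). □

**Theorem 3.2** Under the assumptions of Lemma 2.1(a), $\mathbf{In}(K-\mu I)$ can be computed exactly in $O(N^3w)$ operations. Under those of Lemma 2.1(b), a vector $\hat{\mathbf y}$ of short numbers with $|\hat{\mathbf y}-\mathbf y|\le\varepsilon^3|\mathbf y|$ can be computed at the same cost.

*Proof.* Apply Theorem 3.1 to the symmetric matrix $H$ of Lemma 2.1(a). The matrix

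$$\Delta^{-1/2}T^THT\Delta^{-1/2}=\Delta^{1/2}(X^TQ)\Delta^{-1/2}$$

is symmetric, congruent to $K-\mu I$, and similar to $X^TQ$. Its eigenvalues are therefore real, with moduli within $3\varepsilon^4$ of one. Consequently $n_0=0$ and

$$|\mathrm{trace}(X^TQ)-(n_+-n_-)|\le3\varepsilon^3.$$

The leading words of $T$ give the entries of $X$ to within $\varepsilon^{12}$, and those of $Q$ are already known to that accuracy. Rounding the computed trace to an integer gives the inertia.

For the second claim, apply Theorem 3.1 to the system $H\mathbf z=\mathbf c$ of Lemma 2.1(b). Starting from $\mathbf z_0=0$, define

$$\mathbf r_j=\varepsilon^{-j}(\mathbf c-H\mathbf z_j),\qquad\mathbf z_{j+1}=\mathbf z_j+\varepsilon^jT\mathbf u_j,$$

where $\mathbf u_j$ consists of multiples of $\varepsilon^{12}$ and $\|\mathbf u_j-Q^T\mathbf r_j\|\le\omega$. If $\|\mathbf r_j\|\le1$, then

$$\|\mathbf r_{j+1}\|=\varepsilon^{-1}\|\mathbf r_j-Q\mathbf u_j\|\le\varepsilon^{-1}(3\varepsilon^4+2\omega)\le1.$$

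Lemma A.1 thus applies to every residual, and a step with $j=O(N)$ costs $O(N^2)$ operations.

By (2.2), $\|H^{-1}\|\le\varepsilon^{-60N}$. After $120N+4$ steps the error is at most $\varepsilon^{60N+4}$. Set the identified components to zero, round the others to short numbers with $4w$-bit mantissas, and undo the scaling. □

## 4. Computation of the eigenpairs

Let $M$ be symmetric with floating point entries. Define

$$h=\varepsilon^8,\qquad L=\varepsilon^{-6},\qquad\mathcal G=\{1+kh:\ k=0,\dots,L-1\}\subset[1,1+\varepsilon^2].$$

**Step 1. Perturbing the matrix**

Draw $\delta_i$, $\xi_i$ and $\xi_{ij}=\xi_{ji}$ independently and uniformly from $\mathcal G$. Put

$$\tilde M_{ij}=\delta_i\delta_j\xi_{ij}M_{ij},\qquad\boldsymbol\xi=(\xi_1,\dots,\xi_N)^T.\tag{4.1}$$

Then $\tilde M$ is symmetric, its entries are short, and $|\tilde M-M|\le4\varepsilon^2|M|$.

With $E=2^{w+1}$, the matrix $2^E\tilde M$ has integer entries and norm at most $2^{2E}$. The product of its nonzero eigenvalues is a nonzero integer. With $R=\varepsilon^{-3}$, every nonzero eigenvalue of $\tilde M$ therefore satisfies

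$$2^{1-R}\le|\lambda_j|\le2^{R-1}.\tag{4.2}$$

**Step 2. Locating an eigenvalue**

The *nodes* are the numbers $\pm m2^e$ with $2^{22w}\le m<2^{22w+1}$ and modulus in $[2^{-R},2^R]$. To *draw a shift at* a node $a$ means to take

$$\mu=a(1+k\varepsilon^{28}),$$

with a fresh uniform $k\in\{0,\dots,L-1\}$. We use Theorem 3.2 to count the eigenvalues of $\tilde M$ below a shift. By (4.2), the counts for shifts drawn at $\pm2^{-R}$ give $\mathbf{In}(\tilde M)$, and hence the sign of each $\lambda_j$.

Suppose that $\lambda_j>0$; the negative case is its mirror image. Start with $a=2^{-R}$ and $b=2^R$, and draw a shift at the median of the nodes between them. If at least $j$ eigenvalues lie below the shift, replace $b$ by that node. Otherwise replace $a$.

If the counts are correct, the inequalities $a\le\lambda_j<b(1+\varepsilon^{22})$ are maintained. After $25w+1$ steps, $a$ and $b$ are consecutive nodes, so $b\le a(1+\varepsilon^{22})$. Draw a last shift $\mu$ at $a$ and return $\hat\lambda_j=\mu$. Then

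$$|\mu-\lambda_j|\le3\varepsilon^{22}|\lambda_j|.\tag{4.3}$$

**Step 3. Computing the eigenvector**

Use Theorem 3.2 to solve $(\tilde M-\mu I)\mathbf y=\boldsymbol\xi$, and let $l$ be the index of a computed entry of largest modulus. Then solve $(\tilde M-\mu I)\mathbf y=\mathbf e_l$ in the same way. Normalize the result, with relative error at most $\varepsilon^3$ in each entry, to obtain $\hat{\mathbf v}_j$.

The run is abandoned if a call of Theorem 3.2 exceeds its bounds on operations or word length. The costs in Table 1 therefore always hold.

**Table 1** *Cost of the algorithm*

| Task | Operations |
|---|---|
| Perturbation (4.1) | $O(N^2)$ |
| Inertia of $\tilde M$ | $O(N^3w)$ |
| One eigenvalue | $O(N^3w^2)$ |
| Its eigenvector | $O(N^3w)$ |

## 5. Sensitivity

The two kinds of factors in (4.1) have different purposes. The $\xi_{ij}$ limit the cancellation in determinants. The $\delta_i$ make the eigenvector entries insensitive to the error in the shift.

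### 5.1 *Cancellation in determinants*

**Lemma 5.1** Fix a vector $\mathbf f$. Form $\phi_0,\dots,\phi_N$ for the matrix $\tilde M$ and the right-hand side $\tilde{\mathbf f}=(\xi_if_i)_i$. With probability at least $1-2N(N+1)^2/L$, the following hold for every $i$.

(a) $\phi_i$ is tame at $0$.

(b) If $\phi_i\equiv0$, it is tame everywhere. Otherwise it is tame at each $\mu\ne0$ whose distance from all its complex roots is at least $\varepsilon^{29}|\mu|$.

*Proof.* Fix the $\delta$'s. The coefficient $\psi$ of $\mu^k$ in $\phi_i$ is a homogeneous polynomial of degree $N-k$ in the $\xi$'s, of degree at most two in each variable.

We first show that terms giving the same monomial of $\psi$ cannot cancel. Associate with a term a multigraph on $\{1,\dots,N\}$, with one more vertex $*$ if $i\ne0$. It has an edge $\{r,r'\}$ for each factor $\tilde M_{rr'}$, and an edge $\{r,*\}$ for the factor $\tilde f_r$. The monomial determines this graph.

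The connected components of the graph correspond to the cycles of the permutation. A fixed point carrying $-\mu$ becomes an isolated vertex, and for $i\neq0$ the cycle through $i$ becomes a path from $i$ to $*$. The graph thus determines the sign of the permutation. By the symmetry of $M$, it also determines the product of the entries. So all terms with the same monomial are equal.

Let $a$ be the largest modulus of the coefficient of $\mu^k$ in a single term when all $\xi$'s equal one, and suppose that $a>0$. Some monomial of $\psi$ then has a coefficient of modulus at least $a$. Write it as $x_1^{a_1}\cdots x_m^{a_m}$, where $m\le N$. Put $\psi_0=\psi$, and let $\psi_r$ be the coefficient of $x_r^{a_r}$ in $\psi_{r-1}$. By homogeneity, $\psi_m$ is a constant, and $|\psi_m|\ge a$.

Fix all variables except $x_r$. Lagrange interpolation at any three points of $\mathcal G$ bounds each coefficient of the quadratic $\psi_{r-1}$ by $12/h^2$ times its largest modulus at these points. Hence $|\psi_{r-1}|<(h^2/12)|\psi_r|$ for at most two values of $x_r$. It follows that $|\psi|\ge(h^2/12)^Na$ with probability at least $1-2N/L$.

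The factors $\xi$ enlarge a term by at most $(1+\varepsilon^2)^N\le2$. Take the union bound over $i$ and $k$, and write $\phi_i=\sum_kc_k\mu^k$. With the stated probability,

$$\max_k|c_k\mu^k|\ge\varepsilon^{17N}\,\mathrm{top}_i(\mu)\qquad\text{for all }\mu\text{ and }i.\tag{5.1}$$

This proves (a) and the first part of (b).

Now let $\phi_i=c\prod_r(\mu-\zeta_r)$, with $|\mu-\zeta_r|\ge\varepsilon^{29}|\mu|$ for all $r$. Then $|\mu|+|\zeta_r|\le3\varepsilon^{-29}|\mu-\zeta_r|$, and therefore

$$\sum_k|c_k\mu^k|\le|c|\prod_r(|\mu|+|\zeta_r|)\le\varepsilon^{-30N}|\phi_i(\mu)|.$$

Together with (5.1), this gives tameness. □

### 5.2 *Distance from the roots of the cofactors*

Let $a_{il}(\mu)$ denote entry $(i,l)$ of the adjugate of $\tilde M-\mu I$.

**Lemma 5.2** With probability at least $1-N^3/L$, the following holds. Whenever $\tilde M\mathbf v=\lambda\mathbf v$ with $\lambda\ne0$, $\|\mathbf v\|=1$ and $v_l^2\ge1/(4N)$, every root $\zeta$ of every nonzero polynomial among $a_{1l},\dots,a_{Nl}$ satisfies

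$$|\lambda-\zeta|>\varepsilon^{10}|\lambda|.\tag{5.2}$$

On this event, $|\lambda_k-\lambda_j|>\varepsilon^{10}|\lambda_j|$ whenever $\lambda_j\ne0$ and $k\ne j$.

*Proof.* Fix $l$ and all random variables except $\delta_l$. The minor defining $a_{il}$ omits row $l$. Thus $\delta_l$ enters only as a common factor of column $l$, or not at all if $i=l$. The roots in question, of which there are fewer than $N^2$, do not depend on $\delta_l$.

We show that a given root violates (5.2) for at most one value of $\delta_l$. Suppose that it does so for $\delta_l<\delta_l'$, with eigenpairs $(\lambda,\mathbf v)$ and $(\lambda',\mathbf v')$. Then $|\lambda'-\lambda|\le3\varepsilon^{10}|\lambda|$.

Let $D$ and $D'$ be the two matrices $\mathrm{diag}\{\delta_i\}$, and let $M_\xi=(\xi_{ij}M_{ij})$. We have

$$M_\xi D\mathbf v=\lambda D^{-1}\mathbf v,\qquad M_\xi D'\mathbf v'=\lambda'D'^{-1}\mathbf v'.$$

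Since $M_\xi$ is symmetric, $\lambda\,\mathbf v'^TD'D^{-1}\mathbf v=\lambda'\,\mathbf v'^TDD'^{-1}\mathbf v$. Equivalently,

$$\lambda\Bigl(\frac{\delta_l'}{\delta_l}-\frac{\delta_l}{\delta_l'}\Bigr)v_lv_l'=(\lambda'-\lambda)\,\mathbf v'^TDD'^{-1}\mathbf v.$$

The left side has modulus at least $|\lambda|h/(4N)\ge\varepsilon^9|\lambda|/4$. The right side has modulus at most $3\varepsilon^{10}|\lambda|$, a contradiction. A union bound over $l$ and the roots gives the probability.

Every unit vector has an entry with $v_l^2\ge1/N$. The roots of $a_{ll}$ are the eigenvalues of a principal submatrix of order $N-1$. By Cauchy interlacing, one of them lies in the closed interval between $\lambda_j$ and $\lambda_k$. The last assertion now follows from (5.2). □

## 6. Stability

### 6.1 *Eigenvalues, eigenvectors and singular values*

**Theorem 6.1** Let $w\ge16$ and $\varepsilon=2^{-w}$. Let $M$ be a symmetric matrix of order $2\le N\le2^w$ with floating point entries as in Section 2.1. The matrix $\tilde M$ of (4.1) is symmetric and satisfies $|\tilde M-M|\le\varepsilon|M|$. With probability at least $1-\varepsilon$, all of the following hold.

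(a) The computed inertia is $\mathbf{In}(\tilde M)$, and the nonzero eigenvalues of $\tilde M$ are simple.

(b) For every nonzero eigenvalue $\lambda_j$ of $\tilde M$, with a unit eigenvector $\mathbf v_j$ of suitable sign,

$$|\hat\lambda_j-\lambda_j|\le\varepsilon|\lambda_j|,\qquad|\hat{\mathbf v}_j-\mathbf v_j|\le\varepsilon|\mathbf v_j|.$$

The inertia costs $O(N^3w)$ operations, and each eigenpair costs $O(N^3w^2)$.

*Proof.* We use four events.

1. The conclusions of Lemma 5.1 hold for $\mathbf f=\mathbf e_1,\dots,\mathbf e_N$ and for the vector of ones. This fails with probability at most $2N(N+1)^3/L\le7\varepsilon^2$.

2. The conclusion of Lemma 5.2 holds. This fails with probability at most $\varepsilon^3$.

3. $|\mathbf v_j^T\boldsymbol\xi|\ge\varepsilon^9$ for every simple eigenvalue $\lambda_j$. The vector $\boldsymbol\xi$ is independent of $\tilde M$. Changing the $\xi_i$ that multiplies a largest entry of $\mathbf v_j$ changes the inner product by at least $h/\sqrt N\ge2\varepsilon^9$. So at most one value of that $\xi_i$ is bad, and the event fails with probability at most $N/L\le\varepsilon^5$.

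4. Every shift $\mu$ that is drawn has distance at least $\varepsilon^{29}|\mu|$ from the roots of all nonzero polynomials in event 1. There are at most $N+(N+1)N(N-1)=N^3$ such roots. Each excludes at most one of the $L$ shifts available at a node, however that node was chosen. At most $30Nw$ shifts are drawn in all, so this fails with probability at most $30w\varepsilon^2$.

For $w\ge16$ these probabilities add up to less than $\varepsilon$. Assume that all four events occur.

By events 1 and 4, the hypotheses of Theorem 3.2 hold at every call; replacing $\xi_l\mathbf e_l$ by $\mathbf e_l$ does not affect tameness. All counts are thus correct, which gives the inertia and (4.3). Event 2 gives simplicity.

Write $\lambda=\lambda_j$ and $\mathbf v=\mathbf v_j$. The exact solution of the first system in Step 3 satisfies

$$(\lambda-\mu)\mathbf y=(\mathbf v^T\boldsymbol\xi)\mathbf v+\sum_{k\ne j}\frac{\lambda-\mu}{\lambda_k-\mu}(\mathbf v_k^T\boldsymbol\xi)\mathbf v_k,$$

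where the $\mathbf v_k$ complete $\mathbf v$ to an orthonormal eigenbasis. By (4.3) and Lemma 5.2, the sum has norm at most $6\varepsilon^{12}\|\boldsymbol\xi\|\le\varepsilon^{11}$. By event 3, the computed solution is a nonzero multiple of a vector that differs from $\mathbf v$ by at most $2\varepsilon^2$ in each entry. The selected index therefore satisfies

$$|v_l|\ge N^{-1/2}-4\varepsilon^2\ge\tfrac12N^{-1/2},$$

and (5.2) applies to it.

The second system has the solution $y_i=a_{il}(\mu)/\det(\tilde M-\mu I)$. Since $\lambda$ is simple,

$$a_{il}(\lambda)=v_iv_l\prod_{k\ne j}(\lambda_k-\lambda),$$

and the product is nonzero. If $a_{il}\equiv0$, then $y_i=v_i=0$. Otherwise, by (4.3) and (5.2), taking the product over the roots $\zeta$ of $a_{il}$,

$$\left|\frac{a_{il}(\mu)}{a_{il}(\lambda)}-1\right|=\left|\prod_\zeta\Bigl(1+\frac{\mu-\lambda}{\lambda-\zeta}\Bigr)-1\right|\le(1+3\varepsilon^{12})^N-1\le\varepsilon^{10}.$$

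The computed entries are thus $cv_i(1+\theta_i)$, with one constant $c\ne0$ and $|\theta_i|\le2\varepsilon^3$. After normalization, each relative error is at most $6\varepsilon^3$. The costs are those of Table 1. □

**Corollary 6.2** On the event of Theorem 6.1, each $\hat\lambda_j$ is exactly the $j$th eigenvalue of a symmetric matrix $M+\Delta M_j$ with $|\Delta M_j|\le3\varepsilon|M|$. Moreover,

$$|M\hat{\mathbf v}_j-\hat\lambda_j\hat{\mathbf v}_j|\le5\varepsilon|M||\hat{\mathbf v}_j|,\qquad|\hat{\mathbf v}_j^T\hat{\mathbf v}_k|\le3\varepsilon\quad(j\ne k).$$

*Proof.* Take $M+\Delta M_j=(\hat\lambda_j/\lambda_j)\tilde M$. Write the residual as

$$(M-\tilde M)\hat{\mathbf v}_j+\tilde M(\hat{\mathbf v}_j-\mathbf v_j)+(\lambda_j\mathbf v_j-\hat\lambda_j\hat{\mathbf v}_j),$$

and use $|\lambda_j||\mathbf v_j|\le|\tilde M||\mathbf v_j|$. The last bound follows from $\|\hat{\mathbf v}_j-\mathbf v_j\|\le\varepsilon$. □

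**Remark 6.3** Let $C$ be an $m\times n$ floating point matrix with $m+n\le2^w$, and take $M=\begin{bmatrix}0&C\\C^T&0\end{bmatrix}$. Then $\tilde M$ has the same form, with $|\tilde C-C|\le\varepsilon|C|$. With probability at least $1-\varepsilon$, we obtain every nonzero singular value of $\tilde C$, and every entry of the corresponding singular vectors, with relative error at most $2\varepsilon$.

### 6.2 *Linear systems and the ILSE problem*

For symmetric linear systems, a normwise backward error can always be made symmetric (Bunch *et al.*, 1989), but an entrywise one cannot (Rump, 2015). The perturbation (4.1) avoids this difficulty.

**Theorem 6.4** Let $M$ be as in Theorem 6.1 and nonsingular, and let $\mathbf f$ have floating point entries. In $O(N^3w)$ operations, and with probability at least $1-\varepsilon$, one obtains a vector $\hat{\mathbf y}$ with $w$-bit mantissas and the inertia of a nonsingular symmetric matrix $\hat M$ such that

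$$\hat M\hat{\mathbf y}=\hat{\mathbf f},\qquad|\hat M-M|\le3\varepsilon|M|,\qquad|\hat{\mathbf f}-\mathbf f|\le3\varepsilon|\mathbf f|.$$

*Proof.* Since $M$ is nonsingular, $\mathrm{top}_0(0)>0$. By Lemma 5.1(a), Theorem 3.2 applies to $\tilde M\mathbf y=\tilde{\mathbf f}$ with the stated probability. Rounding its output to $w$ bits gives $\hat{\mathbf y}=\Gamma\mathbf y$, where $\Gamma$ is diagonal and $\|\Gamma-I\|\le\varepsilon+2\varepsilon^3$. Take $\hat M=\Gamma^{-1}\tilde M\Gamma^{-1}$ and $\hat{\mathbf f}=\Gamma^{-1}\tilde{\mathbf f}$. □

**Corollary 6.5** Apply Theorem 6.4 to a nonsingular system (1.1). On its event of success, $\hat{\mathbf x}$ and $\hat{\boldsymbol\ell}$ are exactly the stationary point and the multiplier of an ILSE problem with the same $\Sigma_{pq}$, in which each entry of $A,B,\mathbf b,\mathbf d$ has changed by a relative amount of at most $5\varepsilon$. The vector $\hat{\mathbf x}$ minimizes that problem if and only if the computed inertia is $(q+n,0,p+s)$.

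*Proof.* The middle block of $\hat M$ equals $\Omega\Sigma_{pq}\Omega$, with $\Omega$ positive diagonal and $\|\Omega^2-I\|\le3\varepsilon$. Following Mastronardi & Van Dooren (2014), we restore $\Sigma_{pq}$ by a congruence, here with $\mathrm{diag}\{I,\Omega^{-1},I\}$. This rescales the rows of $\hat A$ and $\hat{\mathbf b}$, replaces $\hat{\mathbf s}$ by $\Omega\hat{\mathbf s}$, and leaves $\hat{\mathbf x}$ and $\hat{\boldsymbol\ell}$ unchanged.

Let $A'$ and $B'$ be the resulting matrices. Since $\hat M$ is nonsingular, $B'$ has full row rank. If the columns of $V$ form a basis of its kernel, block elimination gives

$$\mathbf{In}(\hat M)=(q+s,0,p+s)+\mathbf{In}(-V^TA'^T\Sigma_{pq}A'V).$$

The reduced Hessian is therefore nonsingular, and it is positive definite exactly for the stated inertia. □

Mastronardi & Van Dooren (2014, Section 4) state strict backward stability for $(\hat{\mathbf x},\hat{\mathbf s})$ and leave out the multiplier. Corollary 6.5 includes the multiplier, but only places $\hat{\mathbf s}$ close to an exact residual. Appendix A.3 shows that no method returning $w$-bit mantissas can do better in general. Their statement should therefore also be understood with a small change in $\hat{\mathbf s}$.

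## 7. Conclusions

Every symmetric floating point matrix has an entrywise neighbour whose inertia, nonzero eigenvalues and corresponding eigenvector entries can be computed to full relative accuracy. The randomized algorithm given here has cubic cost in $N$ per eigenpair, and depends on the exponents only through their bit length. We have not obtained the whole decomposition at cubic cost. This remains open, as does a deterministic method of the same cost per eigenpair.

## Appendix

### A.1 *Inner products that are known to be small*

**Lemma A.1** Let $a_1,\dots,a_k$ be short numbers and $z_1,\dots,z_k$ stored long numbers, with $k\le2N+1$ and $|\sum a_jz_j|\le4$. The sum can be computed with absolute error at most $\varepsilon^{12}$ in $O(k)$ operations.

*Proof.* Move the signs into the $a_j$, so that $z_j\ge0$. Write $a_j=m_j2^{e_j}$ with $|m_j|<2^\kappa$ and $\kappa=O(w)$, and put $\eta=2^{-\kappa}\varepsilon^{14}$. Split

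$$2^{e_j}z_j=16n_j+r_j+r_j',$$

where $n_j$ is an integer, $r_j\in[0,16)$ is a multiple of $\eta$, and $0\le r_j'<\eta$. The number $r_j$ consists of $O(w)$ consecutive bits of $z_j$ at a known position, so it is read in $O(1)$ operations.

The exact sum $\sum m_jr_j$ differs from $\sum a_jz_j$ by a multiple of 16 plus an error of at most $k\varepsilon^{14}\le\varepsilon^{12}$. Its representative modulo 16 in $[-8,8)$ is the required approximation. □

### A.2 *The rotation step*

We obtain (3.1) by applying Jacobi's method (Golub & Van Loan, 1996, Section 8.4) to the computed $k\times k$ matrix $W^TW$. That matrix has norm at most 10 and error at most $7\varepsilon^{11}$.

As pivot, take the largest off-diagonal entry in the row whose off-diagonal sum of squares is largest. A rotation changes $O(k)$ entries, so these sums can be maintained exactly, and the pivot found, in $O(k)$ operations. An exact rotation multiplies the total off-diagonal sum of squares by at most $1-2/k^2$. Thus $O(k^2w)$ rotations bring the off-diagonal Frobenius norm below $\varepsilon^9$.

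Use fixed point arithmetic with resolution $\varepsilon^c$. Each rotation introduces an error $O(k\varepsilon^c)$ in Frobenius norm, and later orthogonal transformations do not amplify it. For a sufficiently large absolute constant $c$, this error is less than half of the guaranteed decrease of the off-diagonal norm at each step, and the errors total less than $\varepsilon^9$.

Rounding the accumulated product of rotations to multiples of $\varepsilon^{12}$ then gives (3.1). The cost is $O(k^3w)$ operations.

### A.3 *The residual cannot be exact*

**Proposition A.2** There is an unconstrained problem with $p=q=n=1$, floating point data and $A^T\Sigma_{11}A>0$, for which no vector with $w$-bit mantissas is the exact scaled residual of a problem with

$$\|\Delta A\|\le\tfrac1{32}\sqrt\varepsilon\,\|A\|,\qquad\|\Delta\mathbf b\|\le\tfrac1{32}\sqrt\varepsilon\,\|\mathbf b\|.$$

*Proof.* Let $\delta$ be the power of two in $(\sqrt\varepsilon/16,\sqrt\varepsilon/8]$, and put $\tau=\varepsilon/(8\delta)$. Take $A=(1+\delta,\ 1)^T$ and $\mathbf b=(1+\tau,\ 0)^T$. An admissible perturbation changes each entry by at most $\delta$. The ratio $r=\tilde A_1/\tilde A_2$ therefore satisfies $|r-1|\le4\delta$.

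The equations $\tilde A^T\mathbf s=0$ and $\Sigma_{11}\mathbf s+\tilde Ax=\tilde{\mathbf b}$ give $s_2=-rs_1$ and

$$s_1+s_2=(1-r)s_1=\frac{\tilde b_1-r\tilde b_2}{1+r}.$$

The right side is within $3\delta$ of $(1+\tau)/2$. Hence $|s_1|$ and $|s_2|$ exceed $1/(16\delta)$. If they have $w$-bit mantissas, both are multiples of $\tau$, and so is their sum. But $(1+\tau)/2$ is at distance $\tau/2\ge4\delta$ from the nearest multiple of $\tau$, a contradiction. □
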